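# Descent without Function Values: The Limits of Gradient-Based Acceleration in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 4WD-Catalyst scheme never increases a smooth nonconvex objective, and it accelerates when the objective is convex. It does so by comparing function values, which the algorithms it wraps do not need. We determine what is lost without these values. For an average of $n$ smooth functions, a gradient-only method that never ends above its starting value needs $\Theta(nLR^2/\varepsilon)$ queries on convex problems. This is the cost of full gradient descent, so both acceleration and variance reduction disappear. We find the exact leading constant for every weak convexity parameter. When descent may fail with probability $\delta$, we give matching lower and upper bounds, which pass through three regimes if the components are nonconvex. For methods using two or more derivatives, the loss is polynomial even for constant $\delta$. Our construction also shows that accelerated momentum methods can fail to approach stationarity on a smooth coercive function.

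## 1 Introduction

The subject of this paper is the finite-sum problem

$$\min_{x\in\mathbb R^d}\ \Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where each $\nabla f_i$ is $L$-Lipschitz and $f$ may or may not be convex. Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui [19] designed 4WD-Catalyst for this problem and its composite extension. Their scheme has three properties:

- The objective never increases along its iterates.
- It approaches stationarity at the rate of gradient descent, up to logarithms.
- With SVRG as inner solver and convex components, it reaches accuracy $\varepsilon$ in $\tilde O(n+\sqrt{nLR^2/\varepsilon})$ queries. Here $R$ bounds the distance from the starting point $x_0$ to a minimizer.

The first property keeps the scheme from settling at a stationary point worse than $x_0$, such as a high local maximum. It is enforced by evaluating $f$, both in the descent test for subproblems and in the choice between the two candidate iterates. Yet gradient descent is monotone without evaluating $f$, and Nesterov's method accelerates without evaluating it. In some applications, such as objectives specified through a learned score function, only gradients are available. This raises two questions.

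1. Can a method that sees only gradients guarantee descent on nonconvex problems and accelerate on convex ones?
2. If it cannot, how much speed is regained by tolerating a probability $\delta$ of ascent?

The answer to the first is no, even if descent is required only of the final output. We answer the second up to universal constants. Table 1 summarizes both answers.

| Oracle | Descent holds | Each $f_i$ convex | Only $f$ convex |
|---|---|---|---|
| Gradients and values (known) | always | $O(\sqrt{nQ})$ | $O(n^{3/4}\sqrt Q)$ |
| Gradients only | always | $\Theta(nQ)$ | $\Theta(nQ)$ |
| Gradients only | with probability $1-\delta$ | $\Theta(\min\{nQ,\sqrt{knQ}\})$ | $\Theta(\min\{nQ,\ k^{1/3}(nQ)^{2/3},\ n^{3/4}\sqrt{kQ}\})$ |

*Table 1. Queries needed to reach accuracy $\varepsilon$ on convex problems, for methods that also guarantee descent on all smooth problems. Here $Q=LR^2/\varepsilon$ is large, $k=\log(1/\delta)$, and an additive $O(n\log 2n)$ is omitted. The first row follows from [1, 7, 22] and one final comparison of values.*

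The lower bounds hold in dimension one and without a regularizer, so they also apply to the composite setting of [19]. The upper bounds hold in every dimension and are stated for (1) only.

**Related work.** Monotone accelerated methods such as [4, 13, 16, 19] compare function values. So does the convexity test of Carmon, Duchi, Hinder and Sidford [5], whose idea of acting as if $f$ were convex until the data refute it we reuse. Objective-function-free methods can attain optimal rates for stationarity without enforcing descent [14]. The optimal finite-sum rate for convex components is due to [23]. Recent sharp lower bounds for nonconvex finite sums [20] and for Lipschitz Hessians [24] concern stationarity and allow function values. To our knowledge, the cost of combining descent with a convex rate in the absence of values has not been determined before.

The closest earlier result is by Chewi, Bubeck and Salim [10], who study stationary points in one dimension. With derivatives alone, the complexity is $\Theta(\varepsilon^{-2})$ for deterministic methods and $\Theta(\varepsilon^{-1})$ for randomized ones. With values it is logarithmic. That separation vanishes in high dimension [6], whereas ours concerns convex accuracy and persists in every dimension.

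Several of our tools are borrowed:

- Hiding a change of the function between queries is a device of [8, 10] and of quadrature theory [3].
- Our convex test function is of the Huber type used in [11].
- The middle regime in the last entry of Table 1 corresponds to the confidence bounds for Monte Carlo integration in [15].
- Our randomized checks draw on monotonicity testing [12] and on the random-walk rule for finding a biased coin [9].

**Organization of the paper.** Section 2 sets up the model and the hard functions. Section 3 states the lower bounds, and Section 4 gives an algorithm that attains them. Section 5 treats Catalyst, momentum methods and tensor methods. Proofs are in the appendices.

## 2 Tools for optimization without function values

### 2.1 Safe methods

An instance of (1) is *admissible* if every $\nabla f_i$ is $L$-Lipschitz and $f^*:=\inf f$ is finite. A *gradient-only method* makes at most $N$ adaptive queries $(i,x)\mapsto\nabla f_i(x)$ and returns a point $\hat x$. It may be randomized, may know all problem parameters, and may perform any measurable computation.

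**Definition 2.1.** A method is *$\delta$-safe* if $\mathbb P(f(\hat x)>f(x_0))\le\delta$ on every admissible instance. It has *accuracy $\varepsilon$* on a class if $\mathbb P(f(\hat x)-f^*\le\varepsilon)\ge1/2$ on every instance of that class.

We measure accuracy on two classes of admissible instances that have a minimizer within distance $R$ of $x_0$. In $\mathcal C_{\rm each}$ every $f_i$ is convex. In the larger class $\mathcal C_{\rm avg}$ only $f$ has to be convex.

We write $k=\log(1/\delta)$, with $k=\infty$ when $\delta=0$. A function is $\rho$-weakly convex if adding $\frac\rho2\|x\|^2$ makes it convex. For $0<\rho\le L$ we put $\bar\rho=L\rho/(L+\rho)$.

### 2.2 Ramps and steps

For the lower bounds we rescale so that $L=R=1$ and $x_0=0$, and we work on the real line. Higher dimensions follow by ignoring all coordinates but one.

For $0<g\le1/2$, the *ramp* $F$ is defined by $F(0)=0$ and $F'(x)=\max\{-g,x-1\}$. It is convex, linear on $(-\infty,1-g]$, and minimized at $1$. Integration gives

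$$F>-g,\qquad F(x)-F(1)\ge \frac{g(1-g)}2\ge\frac g4\quad\text{for }x\le\tfrac12.\tag{2}$$

The *step* on an interval $I=[\alpha,\alpha+h]$ is

$$b_I(x)=\int_{-\infty}^x\max\big\{0,\min\{t-\alpha,\ \rho(\alpha+h-t)\}\big\}\,dt .$$

Its derivative vanishes outside the interior of $I$, and its second derivative lies in $[-\rho,1]$ almost everywhere. Its total rise is $\bar\rho h^2/2$. Unless stated otherwise we take $\rho=1$. The rise is then $h^2/4$, and

$$b_I(\alpha+t)\ge t^2/4\qquad(0\le t\le h).\tag{3}$$

Our hard instances have the form

$$f_i=F+\sum_I\sigma_{iI}\,b_I,\qquad H:=\frac{\bar\rho}{2n}\sum_{i,I}\sigma_{iI}|I|^2.\tag{4}$$

For each $i$, the intervals lie in $[0,1-g]$ and have disjoint interiors. The coefficients belong to $\{0,1\}$, or to $\{-1,0,1\}$ when $\rho=1$. Since $F$ is linear on these intervals, the instance is admissible and its components are $\rho$-weakly convex. Moreover $f(0)=0$, and $f=F+H$ to the right of all the intervals.

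A query reveals a step only if it falls inside that step. A single function value beyond the intervals would reveal the total rise $H$.

## 3 Lower bounds for safe methods

### 3.1 Methods that never ascend

**Theorem 3.1.** *Let $0<\rho\le L$. Suppose a gradient-only method satisfies $f(\hat x)\le f(x_0)$ almost surely on every admissible instance with $\rho$-weakly convex components. Then on some instance in $\mathcal C_{\rm each}$, almost surely,*

$$f(\hat x)-f^*\ \ge\ \frac{\bar\rho\,nR^2}{8(N+2n)} .$$

For $\rho=L$ the bound is asymptotic to $nLR^2/(16N)$. Any positive amount of weak convexity forces the rate $1/N$. Theorem 4.4 shows that the constant is exact.

### 3.2 Methods that rarely ascend

**Theorem 3.2.** *There is a universal $c>0$ with the following property. Let $N\ge n$ and $0\le\delta\le e^{-5}$. If a $\delta$-safe gradient-only method has accuracy $\varepsilon$ on $\mathcal C_{\rm each}$, then*

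$$\varepsilon\ \ge\ c\,LR^2\,\frac nN\min\Big\{1,\frac kN\Big\}.\tag{5}$$

*If it has accuracy $\varepsilon$ on $\mathcal C_{\rm avg}$, then*

$$\varepsilon\ \ge\ c\,LR^2\,\frac nN\min\Big\{1,\sqrt{\frac kN},\frac{k\sqrt n}N\Big\}.\tag{6}$$

The two bounds differ because of what a method may conclude on finding a step. On $\mathcal C_{\rm each}$, one step proves that the instance is outside the class, and the method can return $x_0$. On $\mathcal C_{\rm avg}$, steps of opposite signs may cancel across components. The method must then distinguish exact cancellation from a slight imbalance.

## 4 The audited proximal step

### 4.1 A meta algorithm

Algorithm 1 takes a method $\mathcal M$ for convex problems and uses it to propose one long proximal step. It then checks that step for ascent, using derivatives only. The order $p$ equals $1$ everywhere except in Section 5.3. With $\kappa=\gamma L$, define

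$$f_\kappa(x)=f(x)+\frac{\kappa}{p+1}\|x-x_0\|^{p+1}.$$

> **Algorithm 1 (audited proximal step).** Input: $x_0$, $N$, $\gamma>0$, a method $\mathcal M$, and an audit.
>
> 1. **Propose.** Run $\mathcal M$ on $f_\kappa$ from $x_0$ to obtain $z$. If $\mathcal M$ fails or exceeds its budget, or if $z=x_0$, return $x_0$. Put $r=\|z-x_0\|$, $v=(z-x_0)/r$ and $u(t)=f(x_0+tv)$.
> 2. **Search.** Start from $[a_-,a_+]=[0,r]$ and bisect $\lceil\log_2N\rceil$ times. The midpoint $t$ replaces $a_-$ if $u'(t)+\kappa t^p\le0$, and replaces $a_+$ otherwise. Let $w=a_+-a_-$, and let $P$ be the Taylor polynomial of $u'$ of degree $p-1$ at $a_-$. Let $a$ be the largest $t\in[a_-,a_+]$ with $P(t)+Lw^p+\kappa t^p\le0$, or $a_-$ if there is none. Put $y=x_0+av$.
> 3. **Audit.** Return $y$ if $a=0$ or the audit accepts. Otherwise return $x_0$.

The audit works with the normalized functions

$$\varphi_i(t)=\frac{f_i(x_0+t(y-x_0))}{La^{p+1}},\qquad \varphi=\frac1n\sum_i\varphi_i,\qquad t\in[0,1].$$

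Each $\varphi_i^{(p)}$ is $1$-Lipschitz, and one query gives $\varphi_i'(t)$.

**Lemma 4.1.** *Let $f$ be convex, with a minimizer within distance $R$ of $x_0$. Then*

$$f_\kappa(y)\le f_\kappa(z)+2L(r/N)^{p+1},$$

*and if $a>0$ then $\varphi'\le-\gamma$ on $[0,1]$. If moreover $\gamma\ge N^{-p-1}$ and $f_\kappa(z)-\min f_\kappa=O(\kappa R^{p+1})$, then $r=O(R)$ and $f(y)-f^*=O(\kappa R^{p+1})$.*

The accuracy is thus governed by $\gamma$. What remains is to find the smallest $\gamma$ that can be audited.

### 4.2 Four audits

Let $m=\lceil N/n\rceil$. Every audit first computes $\varphi'(j/m)$ for $j=1,\dots,m$, and rejects if one of these slopes exceeds $-\gamma$. Put $X(i,t)=\varphi_i'(t)-\varphi_i'(\lceil mt\rceil/m)$. The audits then continue as follows.

- **Grid audit.** Accept.
- **Sign audit.** Draw $N$ independent uniform pairs $(i,t)$. Accept if every $X(i,t)\le0$.
- **Mean audit.** Draw the same pairs. Accept if the average of the $X(i,t)$ is at most $\gamma/2$.
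- **Walk audit.** Fix $\omega\le\gamma$ such that $1/\omega$ is a multiple of $m$. For $s\in\{0,\omega,\dots,1-\omega\}$ define
  $$D_i(s)=\frac{\varphi_i'(s)-\varphi_i'(s+\omega)}\omega\in[-1,1],\qquad D(s)=\frac1n\sum_iD_i(s).$$
  In a *trial*, draw $s$ uniformly and start a $\pm1$ walk at $1$. Each move draws a fresh uniform $i$ and goes up with probability $(1+D_i(s))/2$. The trial ends if the walk hits $0$. If the walk survives $n$ moves, compute $D(s)$ exactly, reject if $D(s)>0$, and otherwise end the trial. Accept if $\lceil2k/(m\gamma)\rceil$ independent trials finish within $180N$ queries without a rejection.

**Proposition 4.2.** *Let $N\ge n$ and $\delta\le e^{-5}$. Suppose $m\gamma$ is at least $1$, $k/N$, $\sqrt{8k/N}$ or $k\sqrt n/N$, for the grid, sign, mean or walk audit respectively. Then the audit makes $O(N)$ queries, and the following hold.*

1. *If $\varphi(1)>\varphi(0)$, it accepts with probability at most $\delta$.*
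2. *If $\varphi$ is convex and $\varphi'\le-\gamma$, it accepts with probability at least $0.9$. For the sign audit, every $\varphi_i$ must be convex.*

### 4.3 Convergence analysis

For $\mathcal M$ we use three published gradient-only methods. Each returns a point whose expected suboptimality is at most $\varepsilon$, with the following expected number of queries:

- $O(n\sqrt{LR^2/\varepsilon}+n)$ on $\mathcal C_{\rm avg}$, deterministically, for Nesterov's method [17];
- $O(n+n^{3/4}\sqrt{LR^2/\varepsilon})$ on $\mathcal C_{\rm avg}$, for Katyusha X [1, Theorem 2];
- $O(n\log 2n+\sqrt{nLR^2/\varepsilon})$ on $\mathcal C_{\rm each}$, for the methods of [22] and [7, Theorem 2].

**Theorem 4.3.** *There is a universal $C$ such that, for $N\ge Cn\log2n$ and $0\le\delta\le e^{-5}$, Algorithm 1 gives $\delta$-safe gradient-only methods with at most $N$ queries that attain (5) and (6), with $C$ in place of $c$.*

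**Theorem 4.4.** *Fix $L$ and $\rho$. Under the descent requirement of Theorem 3.1, the best accuracy on either convex class is*

$$(1+o(1))\,\frac{L\rho}{L+\rho}\cdot\frac{nR^2}{8N}\qquad\text{as }N/n\to\infty .$$

*It is attained by a deterministic method.*

For comparison, gradient descent with stepsize $1/L$ and $n=1$ has worst-case error $LR^2/(4N+2)$ [11]. The best $0$-safe method improves on it by an asymptotic factor of exactly four.

Our lower bounds concern descent on individual runs, which is what [19] guarantees. Descent in expectation is a different requirement, and for $n=1$ it costs only a constant factor.

**Proposition 4.5.** *For $n=1$, some gradient-only method satisfies $\mathbb E f(\hat x)\le f(x_0)$ on every admissible instance, and surely satisfies $f(\hat x)-f^*=O(LR^2/N^2)$ on $\mathcal C_{\rm each}$.*

## 5 Applications to existing algorithms

### 5.1 Catalyst

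By Theorem 3.1, the function evaluations in 4WD-Catalyst cannot be replaced by any gradient-based test that preserves its descent property. Its convex complexity would rise from $\tilde O(n+\sqrt{nQ})$ to $\Omega(nQ)$.

A stronger inner solver does not help. For $n=1$, Theorem 3.1 remains true when a query may return the exact minimizer of $f+\frac\kappa2\|\cdot-y\|^2$, for any $y$ and any $\kappa>\rho$ (see Appendix A.1).

Algorithm 1 recovers all three properties of the introduction once a small probability of ascent is allowed. Append $\lceil N/n\rceil$ full gradient steps with stepsize $1/L$, and return the iterate with the smallest gradient. These steps never increase $f$, so safety and accuracy are preserved. With probability at least $1-\delta$, the standard descent inequality also gives

$$\|\nabla f(\hat x)\|^2\le 2nL\,(f(x_0)-f^*)/N .$$

### 5.2 Deterministic acceleration and momentum

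A deterministic accelerated method must sometimes ascend. The next result determines by how much.

**Theorem 5.1.** *Let $n=1$ and $2\le A\le N^2$. Consider deterministic gradient-only methods that satisfy*

$$f(\hat x)-f^*\le A\,(f(x_0)-f^*)$$

*on every admissible instance. Their best accuracy on $\mathcal C_{\rm each}$ is $\Theta(LR^2/(N\sqrt A))$.*

Thus every deterministic gradient-only method with rate $O(LR^2/N^2)$ multiplies the initial suboptimality by $\Omega(N^2)$ on some smooth function.

Section 3.3 of [19] asks whether plain momentum acceleration retains the nonconvex guarantees of gradient descent. When only the gradient is assumed Lipschitz, it does not.

**Corollary 5.2.** *Consider an iteration*

$$x_{j+1}=x_j-\frac1L\sum_{l\le j}h_{jl}\nabla f(x_l)$$

*with fixed coefficients $h_{jl}\ge0$, and put $x_j^+=x_j-\nabla f(x_j)/L$. Suppose the worst-case value of $\min\{f(x_j),f(x_j^+)\}-f^*$ on $\mathcal C_{\rm each}$ is $o(LR^2/j)$. Then there is a coercive $f:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative such that $|f'(x_j)|=|f'(x_j^+)|=1$ for all $j$.*

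Nesterov's method has this form, with $x_j$ its extrapolated points.

### 5.3 Tensor methods

Fix $p\ge2$ and $n=1$. A query now returns $\nabla f(x),\dots,\nabla^pf(x)$, but not $f(x)$. An instance is admissible if $\nabla^pf$ is $L$-Lipschitz and $f$ is bounded below. Constants may depend on $p$.

**Theorem 5.3.** *For $0\le\delta\le e^{-5}$, the best accuracy of a $\delta$-safe method on convex instances with a minimizer within distance $R$ is*

$$\Theta\Big(LR^{p+1}\,\frac{\min\{k,N\}}{N^{p+1}}\Big).$$

Each of the three classical rates for tensor methods is therefore optimal in one model.

- The unaccelerated rate $N^{-p}$ is optimal for sure descent without values.
- Nesterov's accelerated rate $N^{-(p+1)}$ [18] is optimal for descent with a fixed failure probability without values.
- The rate $N^{-(3p+1)/2}$, which is optimal for convex problems [2, 25], is compatible with descent when values are available.

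## Appendix A. Proofs of the lower bounds

### A.1 Proof of Theorem 3.1

Let $M=1+N/n$ and $g=\bar\rho/(4M)$. Since $\bar\rho\le1/2$, we have $g\le1/(8M)\le1/8$. Run the method on the instance $f_1=\dots=f_n=F$.

Consider a run with $\hat x>1/2$, and put $Y=\min\{\hat x,1-g\}$. The $N_i$ queries to component $i$ cut $[0,Y]$ into at most $N_i+1$ intervals. Add a step to $f_i$ on each of these intervals. No answer changes, and two applications of Cauchy–Schwarz give

$$H\ge\frac{\bar\rho Y^2}{2n}\sum_i\frac1{N_i+1}\ge\frac{\bar\rho Y^2}{2M}=2gY^2 .$$

If $Y=\hat x$, the modified instance has $f(\hat x)\ge-gY+2gY^2>0$. Otherwise it has $f(\hat x)>-g+2g(7/8)^2>0$. In both cases $f(\hat x)>f(0)$.

This inequality is strict, so it survives when the intervals are shrunk slightly to have rational endpoints. There are only countably many such modifications. Hence, if $\mathbb P(\hat x>1/2)>0$, one fixed modified instance produces ascent with positive probability. This contradicts the hypothesis.

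So $\hat x\le1/2$ almost surely, and (2) gives

$$F(\hat x)-F(1)\ge\frac{\bar\rho}{8M}\Big(1-\frac1{8M}\Big)\ge\frac{\bar\rho}{8(M+1)} .$$

This is the stated bound. For a proximal query with $\kappa>\rho$, cut at the returned point. The derivative there is unchanged, so that point still minimizes the strongly convex subproblem. ∎

### A.2 Proof of Theorem 3.2

Replacing $k$ by $\min\{k,5N\}$ weakens the safety assumption and does not change (5) or (6). So assume $5\le k\le5N$. Let $m=\lceil10^5N/n\rceil$, and divide $[0,1/2]$ into $m$ equal cells. These cells are the intervals in (4).

Let $E=\{\hat x>1/2\}$. For each class we construct a slope $g\le1/2$ and two laws $\mathbb P_0,\mathbb P_1$ for the coefficients $\sigma$, with three properties.

1. Under $\mathbb P_0$, the instance belongs to the class and $f=F$.
2. $\mathbb P_1(H<g)\le e^{-k}$.
3. If $\mathbb P_0(E)\ge1/2$, then $\mathbb P_1(E)\ge\frac14e^{-k/2}$.

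These imply $\varepsilon\ge g/4$. Indeed, if $\varepsilon<g/4$, then (2) and property 1 give $\mathbb P_0(E)\ge1/2$. On the other hand, $E$ and $H\ge g$ together imply $f(\hat x)>0=f(0)$. Safety and property 2 therefore give $\mathbb P_1(E)\le2e^{-k}$. This contradicts property 3, because $e^{k/2}>8$.

**Convex components.** Under $\mathbb P_0$ all coefficients vanish. Under $\mathbb P_1$ they are independent Bernoulli variables with mean $\theta=8k/(mn)\le1/2$.

By the Chernoff bound, at least $4k$ coefficients equal one, except with probability $e^{-k}$. So property 2 holds with $g=k/(4nm^2)$.

For each value of the method's random seed, the run on the ramp touches at most $N$ pairs (component, cell). Under $\mathbb P_1$, all these coefficients vanish with probability at least

$$(1-\theta)^N\ge e^{-2\theta N}\ge e^{-k/2},$$

and then the run is unchanged. This proves property 3. Since $g$ is of order $nk/N^2$, we obtain (5).

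**Convex average.** For $n<256$, (6) follows from (5). So let $n\ge256$ and $\nu=2\lfloor n/2\rfloor$. Only the first $\nu$ components receive steps. Put

$$\lambda=\frac{32k}m,\qquad\theta=1-e^{-\lambda},\qquad s=\Big\lceil\sqrt{\nu\max\{\lambda,1\}}\Big\rceil .$$

Since $\max\{\lambda,1\}\le\nu/256$, we have $s\le\nu/8$.

In a *balanced* cell, the $\nu$ coefficients are a uniformly random arrangement of $\nu/2$ plus signs and $\nu/2$ minus signs. In a *biased* cell, there are $\nu/2+s$ plus signs and $\nu/2-s$ minus signs. Cells are independent. Under $\mathbb P_0$ all cells are balanced, which gives property 1. Under $\mathbb P_1$ each cell is biased with probability $\theta$.

*Property 2.* We claim that fewer than $\theta m/2$ cells are biased with probability at most $e^{-\lambda m/32}=e^{-k}$.

- If $\lambda\le3$, then $\theta\ge\lambda/4$, and the Chernoff bound $e^{-\theta m/8}$ suffices.
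- If $\lambda>3$, the event requires more than half of the cells to be balanced. This has probability at most $2^me^{-\lambda m/2}\le e^{-\lambda m/4}$.

Each biased cell contributes $s/(8nm^2)$ to $H$. So property 2 holds with

$$g=\frac{\theta s}{16\,mn}=\Omega\Big(\frac{\min\{\lambda,\sqrt\lambda\}}{m\sqrt n}\Big).$$

Since $m=\Theta(N/n)$, this has the order claimed in (6).

*Property 3.* Strengthen the oracle so that a query to component $i$ in a cell reveals the corresponding coefficient. Let $\ell_c$ be the ratio of the probabilities of the signs seen in cell $c$, under the biased and the balanced law. The choice of queries contributes the same factor to both transcript likelihoods. Hence the divergence between the laws of the seed and transcript is

$$\mathrm{KL}=\sum_c\mathbb E_0\big[-\log(1-\theta+\theta\ell_c)\big].$$

A cell that is read completely can refute the biased law, so we treat heavily read cells separately. Call a cell *heavy* if more than $\nu/8$ of its signs are seen. There are at most $8N/\nu$ heavy cells. Let $\ell_c^\circ$ be the likelihood ratio of the first $\lfloor\nu/8\rfloor$ signs seen in cell $c$, or of all of them if there are fewer.

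After $t<\nu/8$ signs have been seen in a cell, the next one is a plus with probability $q_0\in[3/7,4/7]$ under the balanced law. Under the biased law this probability is $q_1=q_0+s/(\nu-t)\le5/7$. The divergence for this sign is at most

$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le6.4\,\frac{s^2}{\nu^2}.$$

As a function of the query index, $\ell_c^\circ$ is a positive $\mathbb P_0$-martingale. Therefore

$$\mathbb E_0\ell_c^\circ=1,\qquad\sum_c\mathbb E_0[-\log\ell_c^\circ]\le6.4\,Ns^2/\nu^2.\tag{7}$$

Put $\chi(\ell)=\ell-1-\log\ell\ge0$. We claim that

$$-\log(1-\theta+\theta\ell_c)\le2\theta\chi(\ell_c^\circ)-\theta(\ell_c^\circ-1)+(\lambda+\theta)\mathbf 1_{\{c\text{ heavy}\}}.$$

If $c$ is not heavy, concavity bounds the left side by $-\theta\log\ell_c^\circ=\theta\chi(\ell_c^\circ)-\theta(\ell_c^\circ-1)$. If $c$ is heavy, the left side is at most $\lambda$, while the right side equals $\lambda+\theta(\ell_c^\circ-2\log\ell_c^\circ)\ge\lambda$. This proves the claim.

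Take expectations and use (7), together with $\theta\le\lambda$ and $\theta s^2\le4\nu\lambda$. This gives

$$\mathrm{KL}\le12.8\,\frac{\theta Ns^2}{\nu^2}+\frac{16\lambda N}\nu\le\frac{68\lambda N}\nu\le\frac k4 .$$

Finally, data processing gives $\mathrm{KL}\ge\mathbb P_0(E)\log(1/\mathbb P_1(E))-\log2$. If $\mathbb P_0(E)\ge1/2$, it follows that $\mathbb P_1(E)\ge\frac14e^{-2\mathrm{KL}}\ge\frac14e^{-k/2}$. ∎

## Appendix B. Analysis of the audited proximal step

### B.1 Proof of Lemma 4.1

Let $U(t)=f_\kappa(x_0+tv)$, which is convex. We have $w\le r/N$, and $|P-u'|\le Lw^p$ on $[a_-,a_+]$.

If $a>0$, then $U'(a)\le0$, either by the bisection rule or by the inequality defining $a$. Thus $u'(a)\le-\kappa a^p$. By convexity, $\varphi'\le\varphi'(1)\le-\gamma$.

On $(a,a_+]$, maximality of $a$ gives $U'>-2Lw^p$. On $(a_+,r]$, the bisection rule and convexity give $U'>0$. Integrating from $a$ to $r$ yields $U(a)\le U(r)+2Lw^{p+1}$.

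Under the last hypotheses, comparison with a minimizer of $f$ gives

$$f^*+\frac{\kappa r^{p+1}}{p+1}\le f_\kappa(z)\le f^*+O(\kappa R^{p+1}).$$

Hence $r=O(R)$, and $f(y)\le f_\kappa(y)\le f^*+O(\kappa R^{p+1})$. ∎

The same comparison shows that the minimizer of $f_\kappa$ lies within distance $R$ of $x_0$. We use this whenever we apply a guarantee for $\mathcal M$.

### B.2 Proof of Proposition 4.2

The initial check costs $mn\le2N$ queries, and it passes under the hypotheses of part 2. Let $e=\mathbb EX(i,t)$, and note that $|X|\le1/m$. If the initial check passes, then $\varphi(1)-\varphi(0)\le-\gamma+e$. So we may assume $e>\gamma$ in part 1. In part 2, convexity gives $e\le0$.

*Grid audit.* Since $e\le1/m\le\gamma$, the case $e>\gamma$ cannot occur.

*Sign audit.* If $e>\gamma$, then $\mathbb P(X>0)\ge me>m\gamma$. Acceptance has probability at most $e^{-Nm\gamma}\le\delta$. If every $\varphi_i$ is convex, then $X\le0$ always.

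*Mean audit.* By Hoeffding's inequality, each kind of error has probability at most $\exp(-Nm^2\gamma^2/8)\le\delta$.

*Walk audit.* For $t\in(s,s+\omega]$, the Lipschitz bound and telescoping give

$$\varphi'(t)-\varphi'(\lceil mt\rceil/m)\le(s+\omega-t)+\omega\sum_{s'}D(s')_+,$$

where $s'$ runs over the left endpoints of the intervals of length $\omega$ in the cell of length $1/m$ containing $t$. Integration gives

$$e\le\frac\omega2+\frac1m\,\mathbb E_sD(s)_+ .$$

So $e>\gamma$ implies $\mathbb E_sD(s)_+>m\gamma/2$.

Given $s$, the walk has independent increments with mean $D(s)$. If $D(s)=\beta>0$, it never hits zero with probability $1-\frac{1-\beta}{1+\beta}\ge\beta$. Each trial therefore rejects with probability more than $m\gamma/2$. All trials avoid rejection with probability at most $e^{-k}$, which proves part 1.

If $\varphi$ is convex, then $D\le0$ and no trial rejects. By comparison with the symmetric walk, the probability of surviving $j$ moves is at most

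$$2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}.$$

The expected cost of a trial is thus at most $2\sum_{j<n}(j+1)^{-1/2}+2n/\sqrt{n+1}\le6\sqrt n$. There are at most $3N/\sqrt n$ trials. By Markov's inequality, their total cost exceeds $180N$ with probability at most $0.1$. ∎

### B.3 Proof of Theorem 4.3

For $\mathcal C_{\rm each}$ take $m\gamma=\min\{1,k/N\}$. For $\mathcal C_{\rm avg}$ take $m\gamma=\min\{1,\sqrt{8k/N},k\sqrt n/N\}$. Use the audit that attains the minimum. In both cases $N^{-2}\le\gamma\le1$, so the components of $f_\kappa$ have $2L$-Lipschitz gradients.

Safety follows from Proposition 4.2, conditionally on $y$, whatever $\mathcal M$ returns.

With $O(N)$ expected queries, the methods of Section 4.3 have expected error $O(nLR^2/N^2)$ on $\mathcal C_{\rm each}$ and $O(n^{3/2}LR^2/N^2)$ on $\mathcal C_{\rm avg}$. Both errors are $O(\kappa R^2)$ for the respective choices of $\gamma$. By Markov's inequality, with probability at least $0.8$ the method $\mathcal M$ finishes within $O(N)$ queries and has error $O(\kappa R^2)$.

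Lemma 4.1 then gives $f(y)-f^*=O(\gamma LR^2)$, and the audit accepts with probability at least $0.9$. The search costs $O(n\log N)=O(N)$ queries. Dividing $N$ by a constant completes the proof. ∎

### B.4 Proof of Theorem 4.4

The lower bound is Theorem 3.1. For the upper bound, we have $K=\lfloor N/n\rfloor$ full gradients. Spend $\lceil K^{3/4}\rceil$ of them on Nesterov's method, and run the search with $K$ in place of $N$. This leaves $m+1$ gradients, where $m=(1-o(1))K$. Take $\kappa=\bar\rho/(2m)$. Accept if $u'(ja/m)\le-\kappa a$ for all $j=0,\dots,m$.

If the slopes at both ends of $[\alpha,\alpha+h]$ are at most $-\xi$, then smoothness and weak convexity give

$$u'(t)\le-\xi+\min\{L(t-\alpha),\ \rho(\alpha+h-t)\}.$$

Integrating over the $m$ cells, we get

$$f(y)-f(x_0)\le-\xi a+\frac{\bar\rho a^2}{2m}.\tag{8}$$

With $\xi=\kappa a$ the right side is zero. So an accepted point never ascends.

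If $f$ is convex, Lemma 4.1 shows that $y$ is accepted and that

$$\eta:=f_\kappa(y)-\min f_\kappa=O(LR^2K^{-3/2})=o(\kappa R^2).$$

Let $y^*$ minimize $f_\kappa$, and let $x^*$ be a minimizer of $f$ within distance $R$ of $x_0$. Then

$$f(y^*)-f^*\le\kappa\langle x_0-y^*,y^*-x^*\rangle\le\kappa R^2/4 .$$

Strong convexity gives $\|y-y^*\|\le\sqrt{2\eta/\kappa}$. Hence $f(y)\le f(y^*)+\eta+R\sqrt{2\kappa\eta}$. Altogether, $f(y)-f^*\le(1+o(1))\bar\rho R^2/(8m)$. ∎

### B.5 Proof of Proposition 4.5

Perform Steps 1 and 2 with Nesterov's method and $\gamma=N^{-2}$. Split $[0,1]$ at the points $2^{j-J}$, $1\le j<J$, where $J=\lceil\log_2(1/\gamma)\rceil+1$. The lengths of the pieces, from left to right, satisfy $l_1\le\gamma$ and $l_j\le2l_{j-1}$.

Let $N_j=\lceil2\sqrt{l_j/\gamma}\rceil$. On piece $j$, query the right endpoints of $N_j$ equal subintervals, and also $N_j$ independent uniform points. The piece *passes* if every slope seen is at most $-\gamma$. Return the point at the end of the longest initial run of passing pieces, or $x_0$ if the first piece fails.

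This costs $O(N)$ queries. For convex $f$ every piece passes, and Lemma 4.1 gives the accuracy.

For general $f$, let $\pi_j$ be the probability that piece $j$ passes, and let $e_j$ be the integral of $(\varphi'+\gamma)_+$ over it. If $\pi_j>0$, the grid points force $(\varphi'+\gamma)_+\le l_j/N_j$. Therefore $\pi_j\le\exp(-e_jN_j^2/l_j^2)$, and

$$\pi_je_j\le l_j^2/N_j^2\le\gamma l_{j-1}/2\qquad(j\ge2).$$

If $\pi_1>0$, then also $e_1\le l_1^2/2\le\gamma l_1/2$. With $\Pi_j=\pi_1\cdots\pi_j$, the expected change in $\varphi$ is at most

$$\sum_j\Pi_j(e_j-\gamma l_j)\le\frac\gamma2\Pi_1l_1+\frac\gamma2\sum_{j\ge2}\Pi_{j-1}l_{j-1}-\gamma\sum_j\Pi_jl_j\le0.\qquad∎$$

## Appendix C. Proofs for the applications

### C.1 Proof of Theorem 5.1

*Lower bound.* Put $M=N+1$ and $g=1/(32M\sqrt A)$, and run the method on the ramp. Its queries cut $[0,1/2]$ into at most $M$ intervals. Add a step on each, which leaves the run unchanged and gives $H\ge1/(16M)$.

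For $x\ge1/2$ we then have $f(x)>H-g\ge1/(32M)$. For $x\le0$ we have $f(x)\ge0$. On $[0,1/2]$, (3) shows that each full or partial interval of length $t$ contributes at least $t^2/4-gt\ge-g^2$. Hence

$$f(0)-f^*\le Mg^2=\frac1{1024\,MA}.$$

An output $\hat x>1/2$ would therefore violate the assumed inequality. So $\hat x\le1/2$, and the error on the ramp is at least $g/4$.

*Upper bound.* Run $N$ steps $x_j$ of gradient descent with stepsize $1/L$. The computable quantity

$$G=\frac1{2L}\sum_{j<N}\|\nabla f(x_j)\|^2$$

is at most $f(x_0)-f^*$. Obtain $y$ and $a$ from Steps 1 and 2, using Nesterov's method and $\gamma=N^{-2}$. Return $y$ if $u'(ja/N)\le0$ for $j=0,\dots,N$ and $La^2/(4N)\le(A-1)G$, or if $y=x_0$. Otherwise return $x_N$. By (8) with $\rho=L$ and $\xi=0$, the required inequality always holds.

Let $f$ be convex. By Lemma 4.1, $a=O(R)$ and $f(y)-f^*=O(LR^2/N^2)$, and the slope test passes when $a>0$. Gradient descent stays within distance $R$ of a minimizer. So if $x_N$ is returned,

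$$f(x_N)-f^*\le R\min_{j<N}\|\nabla f(x_j)\|\le R\sqrt{\frac{2LG}N}\le\frac{LRa}{N\sqrt{2(A-1)}}.$$

Dividing $N$ by a constant gives the result. ∎

### C.2 Proof of Corollary 5.2

Take $L=1$ and $x_0=0$. Let $S_j$ be the iterates on the function $-x$. They are nondecreasing. On the ramp with $g=1/(2S_j+4)$, the iterates up to time $j$ are $gS_l$, and both $x_j$ and $x_j^+$ are at most $1/2$. By (2), the assumed rate forces $S_j/j\to\infty$.

Cut $[0,\infty)$ at all the points $S_j$ and $S_j+1$. Let $f$ be $-x$ plus a step on each resulting interval. Then $f'=-1$ at every cut point, so the method again produces the iterates $S_j$.

The number $M(x)$ of intervals meeting $[0,x]$ is $o(x)$. By (3) and Cauchy–Schwarz,

$$f(x)\ge\frac{x^2}{4M(x)}-x\longrightarrow\infty\qquad(x\to\infty).$$

Since $f(x)=-x$ for $x\le0$, the function is coercive. ∎

### C.3 Proof of Theorem 5.3

*Lower bound.* Repeat the convex-component argument of Appendix A.2 with $n=1$, changing the ramp and the steps. The new ramp is

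$$F(x)=-gx+\frac{2^pg}{p+1}\big(x-\tfrac12\big)_+^{p+1}.$$

It is convex and minimized at $1$, with $F>-g$ and $F(x)-F(1)\ge g/4$ for $x\le1/2$. Its $p$th derivative is $1$-Lipschitz provided $g\le1/(2^pp!)$.

Fix a smooth function $B$ with $|B^{(p+1)}|\le1$ that vanishes on $(-\infty,0]$ and equals a constant $c_p\in(0,1/(2^pp!)]$ on $[1,\infty)$. On a cell $[\alpha,\alpha+h]$, where $h=1/(2m)$, use the step $h^{p+1}B((x-\alpha)/h)$. All its derivatives vanish outside the cell.

Properties 1–3 then hold with $g=4kc_ph^{p+1}\le c_p$, where $k$ has been truncated at $5N$. This is the claimed order.

*Upper bound.* Take $\gamma=2\min\{k,N\}/N^{p+1}$. The $p$th derivative of $\|x\|^{p+1}$ is $(p+1)!$-Lipschitz [21], so that of $f_\kappa$ is $O(L)$-Lipschitz. On such convex functions, the accelerated tensor method [18] uses only derivatives and has error $O(LR^{p+1}/N^{p+1})$ after $N$ iterations. Lemma 4.1 therefore gives the claimed accuracy for $y$.

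For the audit, query the points $j/N$. Their Taylor polynomials give a piecewise polynomial $T$ with $|T-\varphi'|\le N^{-p}$ on $[0,1]$. Reject if $T>-\gamma+N^{-p}$ somewhere. Then draw $N$ uniform points, and reject if $\varphi'>-\gamma$ at one of them. By Lemma 4.1, a convex instance is always accepted.

If the first test passes, then $\varphi'\le-\gamma+2N^{-p}$ everywhere. If also $\varphi(1)>\varphi(0)$, the set $\{\varphi'>-\gamma\}$ must have measure greater than $\gamma N^p/2=\min\{k/N,1\}$. This is impossible when $k\ge N$. When $k<N$, all sampled points miss this set with probability at most $e^{-k}$.

The method is thus $\delta$-safe and makes $O(N)$ queries. Dividing $N$ by a constant gives the result for large $N$. For bounded $N$, take instead one step that minimizes the order-$p$ Taylor model plus $\frac{L}{(p+1)!}\|x-x_0\|^{p+1}$. This step never ascends, and its error is $O(LR^{p+1})$. ∎
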